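# ON THE WORST-CASE RATE OF THE FORWARD-BACKWARD ALGORITHM FOR EVERY STEPSIZE SEQUENCE IN ]0, 2τ]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward algorithm for the sum of a $\tau$-cocoercive operator and a maximal monotone operator, with stepsizes $\gamma_k\in\,]0,2\tau]$ that may approach both ends of this interval. The algorithm converges weakly to a solution on every solvable problem if and only if $\sum\gamma_k^2$ and $\sum\gamma_k(2\tau-\gamma_k)$ both diverge. For every stepsize sequence in this range, we determine up to absolute constants the worst-case residual of the $n$th iterate over all Hilbert spaces. It is given by an optimal partition problem, depends on the order of the steps, and is not controlled by the partial sums of the two series. Sharp rates under a local Hölder error bound and an application to split null-point problems follow.

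**Keywords.** Maximal monotone operator; Forward-backward algorithm; Variable stepsizes; Worst-case rate; Error bound.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K10.

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $H$ is a real Hilbert space, $B:H\to2^H$ is maximal monotone with resolvent $J_\gamma^B=(I+\gamma B)^{-1}$, and $A:H\to H$ is $\tau$-cocoercive:
$$\langle Ax-Ay,x-y\rangle\ge\tau\|Ax-Ay\|^2,\qquad\forall x,y\in H.$$
The set $\Omega$ of solutions of
$$0\in(A+B)x^*\tag{1.1}$$
is always assumed nonempty. An *orbit* is a sequence produced by the forward-backward algorithm
$$x_{k+1}=J^B_{\gamma_k}(x_k-\gamma_kAx_k),\qquad\gamma_k\in\,]0,2\tau].\tag{1.2}$$
We write $d_k=\operatorname{dist}(x_k,\Omega)$ and call $r(x)=\operatorname{dist}(0,(A+B)x)$ the *residual*.

Moudafi [9] bases his analysis of (1.2) on a descent inequality that retains the square of
$$Ax_k-Ax^*-\frac{x_k-x_{k+1}}{2\tau}.$$
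His inequality holds for all $\gamma_k\in\,]0,2\tau[$. His conclusions (weak convergence, norm convergence of $(Ax_k)$, and rates under error bounds) require $\gamma_k\in\,]\varepsilon,2\tau-\varepsilon[$. Such a margin is also the usual hypothesis elsewhere, see [3, Section 8]. We ask what the retained square yields when the margin is removed: which stepsize sequences work, and how fast?

The answer is known when one operator vanishes. For $A=0$, the condition is $\sum\gamma_k^2=\infty$, by Brézis and Lions [2]. For $B=0$, it is $\sum\gamma_k(2\tau-\gamma_k)=\infty$, by Groetsch [6] and Reich [11]. In each case the residual is at most of the order of the inverse square root of the partial sum [2, 4, 5]. For two operators, rates with a constant stepsize follow from [5], and ergodic results with vanishing stepsizes go back to Passty [10]. Exact conditions on relaxation parameters were recently obtained for a Douglas–Rachford method with fixed stepsizes [12]. To our knowledge, neither the exact condition nor the worst-case rate has been determined for (1.2).

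A *window* is a finite set $W$ of consecutive indices, and its *duration* is $\sum_{k\in W}\gamma_k$. Put
$$P_W=\sum_{k\in W}\gamma_k^2,\qquad Q_W=\sum_{k\in W}\gamma_k(2\tau-\gamma_k).$$
The *cost* of a partition of $W$ into windows $W_1,\dots,W_m$ is $\sum_j\min(P_{W_j},Q_{W_j})$. Define
$$\ell(W)=\min\sqrt{\text{cost}+\tau^2m^2},\tag{1.3}$$
where the minimum runs over all partitions, and set $\ell(\emptyset)=0$. For $W=\{0,\dots,n-1\}$ we write $P_n,Q_n,\ell_n$.

Our main result (Propositions 2.2 and 2.3) is that, for all $n\ge1$ and all stepsizes in $]0,2\tau]$,
$$c\Big(\frac1{\ell_n}+\frac1{\sqrt{P_n}}\Big)\le\sup\frac{r(x_n)}{d_0}\le C\Big(\frac1{\ell_n}+\frac1{\sqrt{P_n}}\Big).\tag{1.4}$$
The supremum is over all $H,A,B$ and $x_0\notin\Omega$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Once $P_n\ge\tau^2$, the order in (1.4) is simply $1/\ell_n$.

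Formula (1.3) has a simple meaning. An orbit loses little energy if it is driven by $B$ during short steps and by $A$ during steps close to $2\tau$. The term $\tau^2m^2$ is the price of alternating between these two regimes.

Three facts will be used. The first two are standard [1].

**Fact 1.** The operator $A+B$ is maximal monotone. Moreover, $\|x-J_\lambda^{A+B}x\|\le\lambda r(x)$ for $\lambda>0$, and $\|x-J_1^B(x-Ax)\|\le r(x)$.

**Fact 2.** If $\|x_k-x^*\|$ is nonincreasing for every $x^*\in\Omega$ and $r(x_k)\to0$, then $(x_k)$ converges weakly to a point of $\Omega$.

**Fact 3.** For adjacent windows, $\ell(W\cup W')\le\ell(W)+\ell(W')$. For $W\neq\emptyset$, we have $\tau^2\le\ell(W)^2\le\tau^2+\min(P_W,Q_W)$, so a single index has $\ell\le2\tau$. Finally, $\ell_n\to\infty$ if and only if $P_n\to\infty$ and $Q_n\to\infty$.

Only the last "if" needs an argument. Given an integer $M$, choose $M$ disjoint windows with $\min(P_W,Q_W)\ge\tau^2M^2$. For large $n$, a partition of $\{0,\dots,n-1\}$ either has more than $M$ pieces or leaves one of these windows uncut. Hence $\ell_n\ge\tau M$.

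## 2. THE CONVERGENCE RESULTS

Replacing $(A,B,\gamma_k)$ by $(\tau A,\tau B,\gamma_k/\tau)$ does not change the orbits. We therefore take $\tau=1$ in Proposition 2.1, in the lemmas, and in the proofs of Propositions 2.2–2.4.

To a step from $x$ to $x^+=J_\gamma^B(x-\gamma Ax)$ we attach
$$\theta=\frac\gamma2,\quad g=\frac{x-x^+}\gamma,\quad a=Ax,\quad b=g-a\in Bx^+,\quad s=a-\theta g,\quad\bar x=\frac{x+x^+}2.$$
The subscript $k$ refers to the step from $x_k$ to $x_{k+1}$. We first extend the key inequality of [9] to two steps of different sizes.

**Proposition 2.1.** *If $\Delta$ denotes the difference between the quantities attached to any two steps, then*
$$\langle\Delta g,\Delta\bar x\rangle\ge\|\Delta s\|^2+\big\langle\Delta((1-\theta)g),\Delta(\theta g)\big\rangle.\tag{$\star$}$$
*Moreover, along every orbit,*
$$r(x_{k+1})^2+\frac{2-\gamma_k}{\gamma_k}\|Ax_{k+1}-Ax_k\|^2\le\|g_k\|^2\le r(x_k)^2.\tag{2.1}$$

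*Proof.* Cocoercivity of $A$ and monotonicity of $B$ give
$$\langle\Delta a,\Delta\bar x+\Delta(\theta g)\rangle\ge\|\Delta a\|^2,\qquad\langle\Delta g-\Delta a,\Delta\bar x-\Delta(\theta g)\rangle\ge0.$$
Adding and completing the square yields $(\star)$.

If $v\in(A+B)x_k$, monotonicity of $B$ gives $\langle v-g_k,g_k\rangle\ge0$, so $\|g_k\|\le\|v\|$. With $e=Ax_{k+1}-Ax_k$, we have $g_k+e\in(A+B)x_{k+1}$ and $\gamma_k\langle e,g_k\rangle\le-\|e\|^2$. Expanding $\|g_k+e\|^2$ proves (2.1). □

Let $(x_k)$ and $(z_k)$ be two orbits with the same stepsizes, and mark their differences with a tilde. Then $(\star)$ becomes
$$\begin{aligned}\|\tilde x_k\|^2-\|\tilde x_{k+1}\|^2&\ge2\gamma_k\big(\|\tilde s_k\|^2+\theta_k(1-\theta_k)\|\tilde g_k\|^2\big)\\&=\gamma_k(2-\gamma_k)\|\tilde a_k\|^2+\gamma_k^2\|\tilde b_k\|^2.\end{aligned}\tag{2.2}$$
The choice $z_k\equiv x^*\in\Omega$ gives [9, Proposition 2.1].

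The upper bound in (1.4) comes from comparing a fast orbit with a slow one. On $W=\{0,\dots,n-1\}$, consider the hypothesis
$$r(x_0)\le1,\quad\|g_k\|\ge\tfrac12\ \ (k\in W),\quad r(z_0)\le\varepsilon\le\tfrac14,\quad\|x_0-z_0\|\le R,\tag{2.3}$$
where $g_k$ belongs to $(x_k)$. By (2.1), it implies $\|\tilde g_k\|\ge1/4$, so (2.2) gives
$$\sum_{k\in W}\gamma_k\big(\|\tilde s_k\|^2+\theta_k(1-\theta_k)\big)\le8R^2.\tag{2.4}$$
The first lemma is sufficient when $R$ is bounded. The next three allow us to reduce $R$.

**Lemma 2.1.** *Under (2.3), $\ell(W)\le C(1+R^2)$.*

*Proof.* Call a step short if $\gamma_k\le1$, and long otherwise. By (2.4),
$$\sum_{\rm short}\gamma_k^2+\sum_{\rm long}\gamma_k(2-\gamma_k)\le32R^2.$$
Let $S$ be a maximal run of short steps, of duration $L_S$, that is followed by a long step $j\in W$. Set
$$E_S=\|\tilde b_j\|^2+\sum_{k\in S}\Big(\gamma_k\|\tilde a_k\|^2+\frac{\|\tilde a_{k+1}-\tilde a_k\|^2}{\gamma_k}\Big).$$
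By (2.1) and (2.2), $\sum_SE_S\le R^2+3$.

Take a terminal part of $S$ with duration between $\min(L_S,1)$ and $2$. It contains an index $k$ with $\|\tilde a_k\|^2\le E_S/\min(L_S,1)$, and Cauchy–Schwarz gives $\|\tilde a_j-\tilde a_k\|^2\le2E_S$. Thus
$$\tfrac14\le\|\tilde a_j\|+\|\tilde b_j\|\le4\sqrt{E_S/\min(L_S,1)}.$$
It follows that $\sum_S\min(L_S,1)\le256(R^2+3)$.

Partition $W$ as follows. Each run with $L_S\ge1$ is a piece, and so is the final run of short steps if $W$ ends with one. On these pieces, bound the cost by $P$. The remaining stretches are the other pieces, on which we bound the cost by $Q$. Both the cost and the number of pieces are at most $C(1+R^2)$. □

We now pass to continuous time. Let $t_k=\sum_{i<k}\gamma_i$. On $[t_k,t_{k+1}[$, give $\theta,g,a,b,s$ their values at step $k$, and put $x(t)=x_k-(t-t_k)g_k$. Double integrals are over $[0,t_n[^2$. Define
$$\chi(t,u)=\theta(t)(1-\theta(u))+\theta(u)(1-\theta(t))\in[0,1],\qquad w_h(t,u)=\Big(1-\frac{|t-u|}h\Big)_+,$$
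$$N(h)=\iint w_h\chi,\qquad K(h)=\min\,(\text{cost}+hm),$$
where the minimum is over the partitions of $W$. Note that $K(h)\ge h$ and that $K(h)/h$ is nonincreasing.

**Lemma 2.2.** *For every $h>0$, we have $N(h)\le\iint_{|t-u|\le h}\chi\le2hK(h)$. If $16\le h\le\ell(W)$, then*
$$K(h)\ge\tfrac12h\,\ell(W),\qquad N(h)\ge c\,hK(h).$$

*Proof.* On the time interval of a window $V$, we have $\int\theta=P_V/2$ and $\int(1-\theta)=Q_V/2$. Given a partition, pairs with $|t-u|\le h$ inside a piece $V$ contribute at most $2h\min(P_V,Q_V)$. Those straddling a given cut contribute at most $h^2$. This proves the first assertion.

Every partition has $m\ge\ell(W)/2$ or cost at least $\ell(W)^2/2$. This gives the lower bound on $K(h)$.

For the last bound, cut $W$ into cells of duration in $[h/8,h/4]$, possibly leaving a shorter remainder. Each cell satisfies $\max(P_V,Q_V)\ge h/8$, and $w_h\ge1/2$ on pairs in equal or adjacent cells. A cell therefore contributes at least $P_VQ_V/4\ge h\min(P_V,Q_V)/32$ to $N(h)$. Classify the cells according to whether $P_V\le Q_V$. Two adjacent cells of different types contribute a further $h^2/512$ at least. Merging adjacent cells of the same type gives a partition showing that
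$$K(h)\le CN(h)/h+3h.$$
Since $K(h)\ge8h$, the result follows. □

Next we compare an orbit with itself at two different times, as is done in nonlinear semigroup theory [8]. It is essential that the coefficient of $\varepsilon^2N(h)$ below is exactly one.

**Lemma 2.3.** *If $h\ge16$, every orbit with $r(x_0)\le\varepsilon\le1$ satisfies*
$$\iint w_h\|s(t)-s(u)\|^2\le\varepsilon^2N(h)+C\big(K(h)+h^3\big).$$

*Proof.* On the rectangle $[t_i,t_{i+1}[\times[t_j,t_{j+1}[$, let $(\xi,\zeta)$ be the coordinates of $(t,u)$ measured from the centre. The last term of $(\star)$ is at least $-\varepsilon^2\chi$. Since $\bar x_i=x(t)+\xi g_i$ and $\bar x_j=x(u)+\zeta g_j$, we obtain
$$\begin{aligned}\|s(t)-s(u)\|^2\le{}&\varepsilon^2\chi+\langle g(t)-g(u),x(t)-x(u)\rangle\\&+\frac{\xi+\zeta}2\|g_i-g_j\|^2+\frac{\xi-\zeta}2\big(\|g_i\|^2-\|g_j\|^2\big).\end{aligned}$$
Multiply by $w_h$ and integrate. Along a line $t-u=\lambda$, the inner product is $-\frac12\frac d{du}\|x(u+\lambda)-x(u)\|^2$, whose integral is at most $\lambda^2/2$. Its total contribution is at most $h^3$.

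The last two terms have mean zero on each rectangle. In them we may subtract from $w_h$ its value at the centre, which leaves a weight of modulus at most $2/h$.

The symmetry $(\xi,\zeta)\mapsto(-\zeta,-\xi)$ preserves $w_h$. Hence the term in $\xi+\zeta$ integrates to zero on the central square of side $\min(\gamma_i,\gamma_j)$. On the rest of the rectangle,
$$\iint|\xi+\zeta|\le\gamma_i\gamma_j|\gamma_i-\gamma_j|\le2\gamma_i\gamma_j\chi.$$
Only rectangles contained in $\{|t-u|\le2h\}$ contribute. The last two terms therefore give at most
$$\frac Ch\iint_{|t-u|\le2h}\Big(\chi+\big|\|g(t)\|^2-\|g(u)\|^2\big|\Big)\le C\big(K(h)+h\big).$$
Here we used Lemma 2.2 and the fact that $\|g\|^2$ is nonincreasing with values in $[0,1]$. □

**Lemma 2.4.** *Assume (2.3). Let $0<\delta\le1/4$, $R\ge\delta^{-8}$ and $\ell(W)\ge\delta^{-8}R$. Then there is a point $z'$ such that*
$$\|x_n-z'\|\le R/2,\qquad r(z')\le\varepsilon+C_1\delta,$$
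*where $C_1$ is an absolute constant.*

*Proof.* Put $\ell=\ell(W)$, $h=\delta^6R$ and $L=\delta^2R$, so that $16\le\delta^{-2}\le h\le L\le\ell$. Choose $(t,u)$ at random with density
$$2w_h(t,u)(1-\theta(t))\theta(u)/N(h).$$
By Lemma 2.2, the marginal densities are at most $C(1-\theta(t))/K(h)$ and $C\theta(u)/K(h)$, and $R^2/K(h)\le2\delta^2$.

*Step 1: the vector $p=a(t)+b(u)$ is small on average.* We have
$$p=s(t)-s(u)+\theta(t)g(t)+(1-\theta(u))g(u).$$
By (2.4) and the bounds on the marginals,
$$\mathbb E\big[\|\tilde s(t)\|^2+\|\tilde s(u)\|^2+\theta(t)+1-\theta(u)\big]\le C\delta^2.$$
Let $s^z=s-\tilde s$ be the quantity attached to $(z_k)$. By symmetry, $\chi\le1$ and Lemmas 2.2–2.3,
$$\mathbb E\|s^z(t)-s^z(u)\|^2\le\frac1{N(h)}\iint w_h\|s^z(t)-s^z(u)\|^2\le\varepsilon^2+C\Big(\frac1h+\frac h\ell\Big)\le\varepsilon^2+C\delta^2.$$
Consequently, $\mathbb E\|p\|\le\varepsilon+C\delta$.

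*Step 2: somewhere the orbit has a small mean velocity.* Prolong $(x_k)$ beyond $n$ by steps of size $2$, for a duration at least $L$. The added window has $Q=0$, so $K(4L)$ at most doubles. Set
$$Y=\frac1L\int_u^{u+L}\|s(t')-s(t)\|\,dt'.$$
Here $|t'-t|\le2L$. Apply Lemma 2.3 to the prolonged orbit, with $4L$ and $1$ in place of $h$ and $\varepsilon$. Together with Lemma 2.2, it gives
$$\mathbb EY^2\le\frac{C\,(LK(L)+L^3)}{LK(h)}\le C\frac{K(L)}{K(h)}\le C\delta^{-4}.$$

Let $t,u,t'$ belong to steps $i,j,k$. Monotonicity gives
$$\langle a_k-a_i,x_k-x_i\rangle\ge0,\qquad\langle b_k-b_j,x_{k+1}-x_{j+1}\rangle\ge0.$$
Both differences of iterates lie within $h+4$ of $x(t')-x(u)$. Also,
$$\|a_k-a_i\|\le2+\|s(t')-s(t)\|,\qquad b_k-b_j=g_k-p-(a_k-a_i).$$
Adding the two inequalities therefore yields
$$\langle g(t')-p,x(t')-x(u)\rangle\ge-Ch\big(1+\|p\|+\|s(t')-s(t)\|\big).$$
Thus $\rho(t')=\|x(t')-x(u)\|$ satisfies, on $[u,u+L]$,
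$$\rho(t')^2\le ChL(1+\|p\|+Y)+2\|p\|\int_u^{t'}\rho.$$
The square root of the right side has derivative at most $\|p\|$. Hence
$$\rho(u+L)/L\le\|p\|+C\delta^2(1+\|p\|+Y)^{1/2}.$$
Taking expectations, we find some $u<t_n$ such that
$$\Big\|\frac1L\int_u^{u+L}g\Big\|\le\varepsilon+C\delta.\tag{2.5}$$

*Step 3: construction of $z'$.* Let this $u$ belong to step $j$, and put
$$y=J^{A+B}_{R/2}(x_{j+1}),\qquad v=\tfrac2R(x_{j+1}-y)\in(A+B)y.$$
Fact 1 gives $\|v\|\le1$, so $\|x_{j+1}-y\|\le R/2$. For each step $k$ meeting $[u,u+L]$, monotonicity and cocoercivity give
$$\langle g_k-v,x_{k+1}-y\rangle\ge\|a_k-Ay\|^2-2\|a_k-Ay\|\ge-1.$$
Since $\|x_{k+1}-x_{j+1}\|\le L+2$, we deduce $\langle v-g_k,v\rangle\le CL/R=C\delta^2$. Averaging and using (2.5),
$$\|v\|^2\le(\varepsilon+C\delta)\|v\|+C\delta^2.$$
Hence $r(y)\le\varepsilon+C_1\delta$. Run (1.2) from $y$ with the stepsizes $\gamma_{j+1},\dots,\gamma_{n-1}$. By (2.1) and (2.2), the final point $z'$ has both required properties. □

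We can now prove the upper bound in (1.4).

**Proposition 2.2.** *For all stepsizes in $]0,2\tau]$, every orbit and every $n\ge1$,*
$$r(x_n)\le C\,d_0\Big(\frac1{\ell_n}+\frac1{\sqrt{P_n}}\Big).$$

*Proof.* We first show that, for $R\ge1$,
$$r(x_0)\le1,\quad d_0\le R,\quad\|g_k\|\ge\tfrac12\ \ (k\in W)\quad\Longrightarrow\quad\ell(W)\le CR.\tag{2.6}$$
Let $0<\delta_*\le1/4$ and $R_j=2^{-j}R$. For those $j\ge0$ with $R_j\ge\delta_*^{-8}$, put
$$\delta_j=\max\big(2^{-j/16}\delta_*,R_j^{-1/8}\big),\qquad\Lambda_j=\delta_*^{-8}2^{-j/2}R.$$
Then $\delta_j\le\delta_*$, $R_j\ge\delta_j^{-8}$, $\Lambda_j\ge\delta_j^{-8}R_j$ and $\sum_j\delta_j\le C\delta_*$. Fix an absolute $\delta_*$ so that $C_1\sum_j\delta_j\le1/4$.

Initially, (2.3) holds with $\varepsilon=0$ and $z_0$ the projection of $x_0$ onto $\Omega$. At stage $j$, remove from the remaining indices the shortest initial window with $\ell\ge\Lambda_j$. By Fact 3, it has $\ell\le\Lambda_j+2$. By Lemma 2.4, hypothesis (2.3) holds on what remains, with distance $R_{j+1}$ and with $\varepsilon$ increased by $C_1\delta_j$.

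If some stage $j$ cannot be performed, the remainder has $\ell<\Lambda_j$. Otherwise the distance ends below $\delta_*^{-8}$, and the remainder has $\ell\le C$ by Lemma 2.1. As $\sum_j(\Lambda_j+2)\le CR$, subadditivity proves (2.6).

Now take any orbit with $r(x_n)>0$. Apply (2.2) with $z_k$ equal to the solution nearest to $x_0$. We get $\|\tilde a_k\|\le d_0$ and $\sum\gamma_k^2\|\tilde b_k\|^2\le d_0^2$. Since $g_k=\tilde a_k+\tilde b_k$, (2.1) gives
$$r(x_k)\le d_0\big(1+P_k^{-1/2}\big),\qquad k\ge1.$$
This settles the case $P_n\le1$. Otherwise, let $k_0$ be the first index with $P_{k_0}\ge1$. Then $\ell_{k_0}\le\sqrt6$ and $r(x_{k_0})\le2d_0$.

Group the indices $k_0\le k<n$ into windows $W_j$, $j\ge0$, according to
$$2^{-j}d_0<r(x_k)\le2^{1-j}d_0.$$
Delete the last index of $W_j$ and rescale the space by $2^{1-j}d_0$, which preserves $\tau$. Then (2.1) and (2.6) give $\ell(W_j)\le C2^j$. Only indices $j$ with $2^j\le2d_0/r(x_n)$ occur. Summing, we obtain $\ell_n\le Cd_0/r(x_n)$. □

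For the lower bound, the position of a travelling wave serves as a clock, in the spirit of Howland [7].

**Proposition 2.3.** *There is an absolute $c_0>0$ with the following property. Given $\gamma_0,\dots,\gamma_{n-1}\in\,]0,2\tau]$, put $\omega=c_0/\ell_n$. There exist a Hilbert space, a linear $\tau$-cocoercive $A$, a linear skew-adjoint $B$ with $\|B\|\le2\omega$, and a unit vector $x_0$ such that*
$$\|(A+B)x\|\ge\tfrac\omega4\|x\|\quad\text{for all }x,\qquad\|x_n\|\ge\tfrac34.$$
*Moreover, the lower bound in (1.4) holds.*

*Proof.* Take $c_0\le1/4$, so that $\omega\le1/4$. Regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. Let $D$ be the Fourier multiplier with symbol $i\max(\omega/2,\min(\xi,\omega))$. It is skew-adjoint, and $\frac\omega2\|x\|\le\|Dx\|\le\omega\|x\|$.

Fix a Schwartz function $\varphi$ of norm one whose Fourier transform is supported in $[1/2,1]$. The unit vectors
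$$U(t)=\sqrt\omega\,\varphi(\omega(\cdot-t))$$
satisfy $U'=-DU$, and $D$ acts on them and on their derivatives as differentiation.

Choose an optimal partition in (1.3), with $m$ pieces. Let $\Pi$ be multiplication by the indicator of the union of the time intervals of those pieces for which $Q<P$. Define
$$D_1=\Pi D\Pi,\qquad A=\tfrac12(I-e^{-2D_1}),\qquad B=D-D_1,\qquad x_0=U(0).$$
Since $I-2A$ is an isometry, $A$ is $1$-cocoercive. Taylor's formula gives $\|(A-D_1)x\|\le\omega^2\|\Pi x\|$, which implies $\|(A+B)x\|\ge\omega\|x\|/4$.

The maps $I-\gamma_kA$ and $J^B_{\gamma_k}$ are nonexpansive, so
$$\|x_n-U(t_n)\|\le\sum_{k<n}\|e_k\|,\qquad e_k=(I+\gamma_kB)U(t_{k+1})-(I-\gamma_kA)U(t_k).$$
Let $Z$ consist of the $m+1$ endpoints of the time intervals of the pieces, and put $\psi(t)=(1+\omega\operatorname{dist}(t,Z))^{-2}$. Write $t=t_k$, $\gamma=\gamma_k$ and $\theta=\gamma/2$. For $j=0,1,2$ and $\lambda\in[0,2]$, the part of $D^jU(t+\lambda)$ lying outside the time interval of the piece containing $k$ has norm at most $C\omega^j\psi(t)$.

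If that piece has $P\le Q$, write
$$e_k=\big[U(t+\gamma)-U(t)+\gamma DU(t+\gamma)\big]+\gamma D_1\big(U(t)-U(t+\gamma)\big)+\gamma(A-D_1)U(t).$$
Then $\|e_k\|\le\frac32\omega^2\gamma^2+C\omega^2\gamma\psi(t)$.

If that piece has $Q<P$, Duhamel's formula gives
$$\begin{aligned}e_k={}&\big[U(t+\gamma)-(1-\theta)U(t)-\theta U(t+2)\big]\\&+\theta\int_0^2\big(BU(t+\gamma)-e^{-(2-\lambda)D_1}BU(t+\lambda)\big)\,d\lambda.\end{aligned}$$
The bracket is a linear interpolation error, of norm at most $\frac12\omega^2\gamma(2-\gamma)$. The integral has norm at most
$$4\max_{0\le\lambda\le2}\big(\|BDU(t+\lambda)\|+\omega\|BU(t+\lambda)\|\big)\le C\omega^2\psi(t),$$
because $B=(I-\Pi)D+\Pi D(I-\Pi)$.

Finally, $\psi$ varies by a bounded factor over a step, so $\sum_k\gamma_k\psi(t_k)\le C\int_{\mathbb R}\psi\le Cm/\omega$. Therefore
$$\sum_k\|e_k\|\le C(\omega^2\,\text{cost}+\omega m)\le C(c_0^2+c_0)\le\tfrac14$$
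for small $c_0$. Thus $\|x_n\|\ge3/4$ and $r(x_n)\ge c/\ell_n$.

For the other term in (1.4), take $H=\mathbb C$, $A=0$, $Bx=ix/\sqrt{P_n}$ and $x_0=1$. Then $|x_n|^2=\prod_{k<n}(1+\gamma_k^2/P_n)^{-1}\ge e^{-1}$, so $r(x_n)\ge c/\sqrt{P_n}$. □

**Remark 2.1.** If $\gamma_k\le2\tau-\varepsilon$ for all $k$, then $\ell_n^2$ is comparable to $\tau^2+P_n$. If $\gamma_k\ge\varepsilon$ for all $k$, it is comparable to $\tau^2+Q_n$. The constants depend on $\varepsilon/\tau$.

In general the order of the steps matters. Repeat $M$ times a period made of $L$ steps of size $2\tau$, followed by short steps of total duration $2L\tau$. Take the short steps so small that all their squares sum to at most $\tau^2$. Both $P_n$ and $Q_n$ are of order $\tau^2ML$, whereas
$$\ell_n\asymp\tau\min\big(M,\sqrt{ML}\big).$$
For the upper estimate, use one piece or $2M$ pieces. For the lower estimate, a partition with at most $M/2$ pieces leaves at least $M/2$ periods uncut.

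For $M=1$, the worst-case residual therefore stays bounded away from zero, however large both sums are. For $L=M$, it is of order $d_0/(\tau M)$, although $\sum\gamma_k^2(2\tau-\gamma_k)\le2\tau^3$. Discarding the square in $\tilde s_k$ from (2.2) leaves only this last sum, and so gives no decay at all.

We now obtain the exact conditions for convergence.

**Proposition 2.4.** *Fix a sequence $(\gamma_k)$ in $]0,2\tau]$.*

*(i) Every orbit of every problem (1.1) converges weakly to a solution if and only if*
$$\sum_k\gamma_k^2=\infty\quad\text{and}\quad\sum_k\gamma_k(2\tau-\gamma_k)=\infty.\tag{2.7}$$

*(ii) The second condition alone is necessary and sufficient for $Ax_k\to Ax^*$ in norm, where $x^*\in\Omega$, for every orbit of every problem.*

*(iii) The second condition alone is also necessary and sufficient for weak convergence to a solution of every orbit of every problem with $B=\partial f$, where $f$ is proper, convex and lower semicontinuous.*

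*Proof.* Under (2.7), Fact 3 and Proposition 2.2 give $r(x_k)\to0$. Weak convergence follows from (2.2) and Fact 2. Moreover,
$$\|Ax_k-Ax^*\|^2\le r(x_k)\|x_k-x^*\|\to0.$$

Suppose that only the second series diverges. Then $\gamma_k\to0$ and $\sum\gamma_k=\infty$. Put $\tilde a_k=Ax_k-Ax^*$. Since $r(x_1)<\infty$, (2.1) and (2.2) give
$$\sum_k\Big(\gamma_k\|\tilde a_k\|^2+\frac{\|\tilde a_{k+1}-\tilde a_k\|^2}{\gamma_k}\Big)<\infty.$$
Hence $\|\tilde a_k\|^2$ has bounded variation, and its limit must be zero.

If in addition $B=\partial f$, then $F=f+\langle Ax^*,\cdot\rangle$ is minimized at $x^*$. For $k\ge1$,
$$F(x_{k+1})-F(x_k)\le-\gamma_k\langle g_k-\tilde a_k,g_k\rangle\le\frac{\gamma_k}2\big(\|\tilde a_k\|^2-\|g_k\|^2\big).$$
Thus $\sum\gamma_k\|g_k\|^2<\infty$. By (2.1), $r(x_k)\to0$, and Fact 2 applies.

For necessity, take $H=\mathbb C$ and $x_0=1$. If $A=0$ and $Bx=ix$, then
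$$|x_n|^2=\prod_{k<n}(1+\gamma_k^2)^{-1}.$$
If $B=0$ and $Ax=\frac{1+i}2x$, which is $1$-cocoercive, then
$$|x_n|^2=\prod_{k<n}\big(1-\tfrac12\gamma_k(2-\gamma_k)\big).$$
In both cases $\Omega=\{0\}$, and the product has a positive limit when the corresponding series converges. □

Let us turn to the error bounds considered in [9], in the local form
$$\operatorname{dist}(x,\Omega)\le\sigma\|x-J_1^B(x-Ax)\|^\eta\qquad\text{whenever }\operatorname{dist}(x,\Omega)\le1.\tag{2.8}$$

**Proposition 2.5.** *Let $\gamma_k\in\,]0,2\tau]$, and consider problems satisfying (2.8), with $d_0\le1$.*

*(i) Let $\eta=1$. The distance to $\Omega$ is at least halved across every window with $\ell(W)>2\tau+C\sigma$. If $\sigma\ge8+4\ell(W)/c_0$, halving fails for some such problem and some point at the start of $W$.*

*(ii) Let $0<\eta<1$. Then $d_n\le C'\ell_n^{-\eta/(1-\eta)}$ for $n\ge1$. If $\sigma>1$, then for every $n\ge1$ some such problem has an orbit with $d_n\ge c'\ell_n^{-\eta/(1-\eta)}$. The constants $c',C'>0$ depend only on $\tau,\sigma,\eta$.*

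*Proof.* Let $W=\{i,\dots,j-1\}$ with $d_j>0$. If $\ell(W)>2\tau$, then $P_W\ge\ell(W)^2/2$. Proposition 2.2, Fact 1 and (2.8) therefore give
$$\ell(W)\le2\tau+Cd_i(\sigma/d_j)^{1/\eta}.\tag{2.9}$$
This proves the first claim in (i). For the second, the operators of Proposition 2.3 satisfy
$$\|x-J_1^B(x-Ax)\|=\|(I+B)^{-1}(A+B)x\|\ge\frac{\|x\|}{8+4/\omega}.$$

For (ii), assume $d_n>0$ and group the indices $k<n$ according to $2^{-j-1}<d_k\le2^{-j}$. By (2.9) and Fact 3, group $j$ has $\ell\le C'2^{j(1-\eta)/\eta}$. Summing over the $j$ with $2^j\le1/d_n$ gives $\ell_n\le C'd_n^{-(1-\eta)/\eta}$.

For sharpness, take the example of Proposition 2.3. Let $B'$ be the sum of $B$ and the normal cone of the ball of radius $\varrho=\kappa\omega^{\eta/(1-\eta)}$ centred at zero. Here $\kappa$ is small enough that $\varrho\le1$. The orbit from $\varrho x_0$ stays in this ball, so it is unchanged and $d_n\ge3\varrho/4$.

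It remains to check (2.8). Let $\|x\|\le1$, $y=J_1^{B'}(x-Ax)$ and $e=\|x-y\|$. The vector $x-y-Ax+Ay$ equals $(A+B)y+\mu y$ for some $\mu\ge0$. By monotonicity,
$$\tfrac\omega4\|y\|\le\|(A+B)y+\mu y\|\le(1+1/\tau)e.$$
Combining this with $\|y\|\le\varrho$ gives $\|y\|\le(\sigma-1)e^\eta$ for small $\kappa=\kappa(\tau,\sigma,\eta)$. Hence $\|x\|\le\min(1,e)+\|y\|\le\sigma e^\eta$. □

For stepsizes in $]\varepsilon,2\tau-\varepsilon[$, $\ell_n$ is of order $\sqrt n$, and (ii) recovers the exponent of [9, Proposition 2.4].

## 3. SPLIT NULL-POINT PROBLEMS

Let $B$ and $G$ be maximal monotone on Hilbert spaces $H_1$ and $H_2$, and let $T:H_1\to H_2$ be bounded, linear and nonzero. Assume that the problem
$$0\in Bx^*,\qquad0\in G(Tx^*)\tag{3.1}$$
has a solution. Fix $\lambda>0$ and put $A=T^*(I-J_\lambda^G)T$.

Firm nonexpansiveness of $I-J_\lambda^G$ shows that $A$ is cocoercive with $\tau=\|T\|^{-2}$. It also gives, for a solution $x^*$ of (3.1) and $v\in(A+B)x$,
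$$\|(I-J_\lambda^G)Tx\|^2\le\langle v,x-x^*\rangle.$$
Thus (3.1) and (1.1) have the same solutions.

**Proposition 3.1.** *Fix $\lambda,\tau>0$ and $(\gamma_k)$ in $]0,2\tau]$. The iteration*
$$x_{k+1}=J_{\gamma_k}^B\big(x_k-\gamma_kT^*(I-J_\lambda^G)Tx_k\big)$$
*converges weakly to a solution, for every starting point and every solvable problem (3.1) with $\|T\|^{-2}=\tau$, if and only if (2.7) holds. Its worst-case residual over this class satisfies (1.4).*

*Proof.* Sufficiency and the upper bound follow from Propositions 2.4 and 2.2. The examples used for necessity and for the lower bound are linear, with $\Omega=\{0\}$. In each of them $I-\tau A$ is firmly nonexpansive, so it equals $J_\lambda^G$ for some maximal monotone $G$ [1]. With $T=\tau^{-1/2}I$, each example is therefore a solvable problem of the form (3.1). □

**Remark 3.1.** We have not tried to optimize the constants, and the one produced by the proof of Proposition 2.2 is large. Stepsizes larger than $2\tau$, and the worst-case rate in a fixed finite dimension, are not covered here.
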